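\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mr}{\mathcal{M}(\rho,r)}
\newcommand{\V}{\mathcal{V}_0}
\DeclareMathOperator{\pen}{pen}

\title{Oracle inequalities for low rank VAR: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequalities of Alquier, Bertin, Doukhan and Garnier for predicting a vector auto-regressive (VAR) process with a low-rank matrix, when the rank is fixed and when it is selected from the data. The proof needs no covering numbers and no concentration inequality for Markov chains. It rests on one exponential moment bound, obtained from the independence of the innovations, and on one integral over the two factors of the matrix. The assumptions, the estimators and the penalty are unchanged, and the resulting bounds are slightly smaller than the original ones.
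\end{abstract}

\section{Introduction}

Forecasting many time series at once requires some reduction of the dimension. A classical way to obtain it is to constrain the rank of a matrix of coefficients, as in reduced-rank regression \citep{An51,Iz75}. For an $\R^M$-valued process
\begin{equation}\label{var}
X_t=AX_{t-1}+\xi_t,
\end{equation}
the estimation of a low-rank matrix $A$ was studied by \citet{NW11}. \citet{ABDG20} considered prediction under a general Lipschitz loss, with sub-exponential noise. They proved that, given $n$ observations, empirical risk minimization over contractions of rank at most $r$ has an excess risk of order at most $\sqrt{rM^2\log(n)/n}$, and that a penalized version adapts to the rank. These are their Theorems~3.1 and~3.4.

Their proof, the only one we know of, imports two results. The first is the Bernstein inequality of \citet{DF15} for contracting Markov chains, which calls for bounds on all the moments of the noise and of the initial state. The second is the net of \citet{CP11} for the Frobenius sphere of low-rank matrices, which has to be extended to a ball. A separate deviation bound for $\sum_t\|X_t\|$ then controls the discretization error, and this error is carried through the analysis of each estimator.

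In this paper we prove both theorems without these steps. More precisely, we bound the largest gap $\Delta_r$ between the empirical and the true risk by means of two observations. First, $\Delta_r$ is a Lipschitz function of the \emph{independent} innovations $\xi_n,\xi_{n-1},\dots$, with the same constants as the gap at a single matrix. One lemma therefore serves for both, and neither the initial state nor $\sum_t\|X_t\|$ needs a deviation bound of its own. Second, the matrices in question are the products $\rho BC^T$, where $(B,C)$ ranges over a \emph{convex} body of dimension $2Mr$. Shrinking this body by a factor $\epsilon$ towards the worst pair shows that the gap is nearly maximal on a fraction $\epsilon^{2Mr}$ of the volume. Jensen's inequality then bounds $\E\Delta_r$.

The devices we use are known, and our contribution is the short proof that they give together. The lemma follows the martingale method of \citet{McD89}, on which \citet{DF15} also build, with the $\cosh$ symmetrization of \citet{Ko14}. Concentrating a supremum around its mean is standard in learning theory; see \citet{MP21} for independent sub-exponential data. The shrinking argument is the one used by \citet{BK99} for universal portfolios. Replacing a net by an integral is the principle of PAC-Bayesian bounds \citep{Ca07,Zh21}. The closest works in that direction are \citet{ALW13}, who treat empirical risk minimization over an $\ell^1$ ball for bounded time series, and \citet{MA15}, who put a prior on the factors in matrix completion. No result from these papers is needed below.

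Section~\ref{s2} recalls the model. Section~\ref{s3} defines the estimators, states the results and compares them with the original ones. After a brief conclusion, all the proofs are given in Section~\ref{s5}.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. For $r\in\{1,\dots,M\}$, let
$$\Mr=\{Q\in\R^{M\times M}:\ \operatorname{rank}(Q)\le r,\ \|Q\|\le\rho\}.$$
The sample is $X_1,\dots,X_n$ with $n\ge2$, and $N=n-1$. Throughout, $\eta\in(0,1)$.

\section{The stationary vector auto-regressive process}\label{s2}

The innovations $\xi_t$ in \eqref{var} are independent copies of a centered vector $\xi=(\xi^{(1)},\dots,\xi^{(M)})$, whose coordinates may be dependent. Assumptions~\ref{a1} to~\ref{a4} are those of \citet{ABDG20}.

\begin{ass}\label{a1}
There is $\rho<1$ such that $\|A\|\le\rho$. The rank of $A$ is arbitrary.
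\end{ass}

\begin{ass}\label{a2}
There are $c,d>0$ such that $\E\exp(|\xi^{(j)}|/c)\le d$ for $j=1,\dots,M$.
\end{ass}

Necessarily $d\ge1$. The process $(X_t)$ is taken to be stationary. Iterating \eqref{var} shows that its law is that of
\begin{equation}\label{ma}
X_t=\sum_{k\ge0}A^k\xi_{t-k},
\end{equation}
where $(\xi_t)_{t\in\mathbb Z}$ is i.i.d. The series converges absolutely, almost surely and in $L^1$. We work with this version.

\begin{rmk}
To control the initial state, \citet{ABDG20} identify the stationary law with that of $(I-A)^{-1}\xi$. These laws differ in general: for $M=1$, $A=1/2$ and a noise of variance $1$, their variances are $4/3$ and $4$. Our proof uses only \eqref{ma}, and so it confirms their theorems for the stationary process.
\end{rmk}

\section{Prediction with a fixed or a selected rank}\label{s3}

\begin{ass}\label{a3}
The loss $\ell:\R^M\to\R$ satisfies $|\ell(y)-\ell(y')|\le\|y-y'\|$ for all $y,y'$.
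\end{ass}

\begin{dfn}
The risk of a matrix $Q$, its empirical risk, and the largest gap at rank $r$ are
$$R(Q)=\E\,\ell(X_2-QX_1),\qquad R_n(Q)=\frac1N\sum_{t=2}^n\ell(X_t-QX_{t-1}),\qquad \Delta_r=\max_{Q\in\Mr}|R_n(Q)-R(Q)|.$$
\end{dfn}

Both oracle inequalities will follow from the next bound, which holds for every sample size.

\begin{thm}\label{t1}
Suppose that Assumptions~\ref{a1}, \ref{a2} and~\ref{a3} hold, and put $b=2c\sqrt M\,(1+\rho)/(1-\rho)$. For each $r$, with probability at least $1-\eta$,
$$\Delta_r\le4b\sqrt{\frac{d\,\big(Mr\log n+\log(2/\eta)\big)}{N}}+\frac{b\log(2/\eta)}{N}.$$
\end{thm}

The original statements are written in terms of $\V=8\mathrm{e}c^2d(2-\rho)/(1-\rho)^3$ and $\delta_0=2c/(1-\rho)$. We abbreviate the two quantities that appear in them by
$$\pen(r)=2(1+\rho)\sqrt{\frac{4\V M^2r\log(9rn)}{n-1}},\qquad
\tau_r=(1+\rho)\sqrt{\frac{\V}{4(n-1)\,r\log(9rn)}}.$$

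\begin{ass}[at rank $r$]\label{a4}
The sample size satisfies $n\ge1+16\delta_0^2Mr\log(9rn)/\V$.
\end{ass}

If this condition holds at some rank, then it holds at rank $1$.

\begin{dfn}[Fixed-rank estimator]
Let $\hat A_r$ be any minimizer of $R_n$ on the compact set $\Mr$.
\end{dfn}

\begin{thm}\label{t2}
Suppose that Assumptions~\ref{a1}, \ref{a2} and~\ref{a3} hold, and that Assumption~\ref{a4} holds at rank $r$. With probability at least $1-\eta$,
$$R(\hat A_r)\le\min_{Q\in\Mr}R(Q)+2\pen(r)+2\tau_r\log\frac2\eta.$$
\end{thm}

\begin{dfn}[Rank-penalized estimator]
Fix $\bar r\in\{1,\dots,M\}$. Let $\hat A=\hat A_{\hat r}$, where $\hat r$ is any minimizer of $R_n(\hat A_r)+\pen(r)$ over $1\le r\le\bar r$.
\end{dfn}

\begin{thm}\label{t3}
Suppose that Assumptions~\ref{a1}, \ref{a2} and~\ref{a3} hold, and that Assumption~\ref{a4} holds at rank $1$. With probability at least $1-\eta$,
$$R(\hat A)\le\min_{1\le r\le\bar r}\Big[\min_{Q\in\Mr}R(Q)+2\pen(r)\Big]+2\tau_1\log\frac{2M}\eta.$$
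\end{thm}

\begin{rmk}[Comparison with the original statements]
Theorems~3.1 and~3.4 of \citet{ABDG20} are Theorems~\ref{t2} and~\ref{t3} with the last term replaced by the larger quantities $2\tau_r\log(4/\eta)+T$ and $3\tau_1\log(4M/\eta)+T$ respectively, where
$$T=\frac{\sqrt M}{n}\left(\frac{3\mathrm{e}dc}{1-\rho}+\frac{\V}{2\delta_0}\right)+\frac{2\delta_0\sqrt M}{n(n-1)}\log\frac2\eta.$$
There, $\bar r$ is the largest $r\le M$ with $n\ge1+16\delta_0^2r\log(9rn)/\V$. This condition lacks the factor $M$ of Assumption~\ref{a4}. Since Theorem~\ref{t3} allows any $\bar r$, it covers the definition with or without that factor.
\end{rmk}

\section{Conclusion}

The proof uses the rank constraint only through the number $2Mr$ of entries of the two factors, and the dynamics only through the geometric decay in \eqref{ma}. It also gives a little more than the original results. The excess risk of $\hat A_r$ is at most $2\Delta_r$, so Theorem~\ref{t1} bounds it without Assumption~\ref{a4}, and with a factor $(1-\rho)^{-1}$ where $\pen(r)$ has $(1-\rho)^{-3/2}$. The rate in $M$, $r$ and $n$ is the same.

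\section{Proofs}\label{s5}

\subsection{Preliminaries}

Put $Z(Q)=R_n(Q)-R(Q)$, so that $\E Z(Q)=0$, and $K=(1+\rho)/(1-\rho)$, so that $b=2Kc\sqrt M$.

The function $\varphi(y)=\cosh\sqrt y-1=\sum_{k\ge1}y^k/(2k)!$ is convex on $[0,\infty)$, vanishes at $0$, and satisfies $\varphi(z^2)\le \mathrm{e}^{|z|}/2$. Hence, for $|v|\le1$, Assumption~\ref{a2} gives
\begin{equation}\label{cosh}
\E\cosh\Big(\frac{v\|\xi\|}{c\sqrt M}\Big)-1
=\E\,\varphi\Big(\frac{v^2}M\sum_{j=1}^M(\xi^{(j)}/c)^2\Big)
\le\frac{v^2}M\sum_{j=1}^M\E\,\varphi\big((\xi^{(j)}/c)^2\big)\le\frac{dv^2}2.
\end{equation}
Since $\cosh z-1\ge z^2/2$, it follows that $\E\|\xi\|^2\le c^2Md$. By \eqref{ma}, $\E\|X_1\|\le c\sqrt{Md}/(1-\rho)$.

\begin{lem}\label{lem}
Let $F=\Delta_r$, or $F=Z(Q)$ for a fixed $Q$ with $\|Q\|\le\rho$. For $|\lambda|\le N/b$,
$$\E\,\mathrm{e}^{\lambda(F-\E F)}\le\exp\Big(\frac{db^2\lambda^2}{2N}\Big).$$
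\end{lem}

\begin{proof}
By \eqref{ma},
$$X_t-QX_{t-1}=\xi_t+\sum_{k\ge1}(A-Q)A^{k-1}\xi_{t-k}.$$
If $\|Q\|\le\rho$, the coefficient of $\xi_{t-k}$ has norm at most $a_k$, where $a_0=1$, $a_k=2\rho^k$ for $k\ge1$, and $a_k=0$ for $k<0$. As $\sum_ka_k=K$, the weights $w_s=K^{-1}\sum_{t=2}^na_{t-s}$ lie in $[0,1]$ and sum to $N$. By Assumption~\ref{a3}, $Z(Q)$ is $(Kw_s/N)$-Lipschitz in $\xi_s$. This constant does not depend on $Q$, so the same is true of $\Delta_r$. The numbers $v_s=|\lambda|bw_s/N$ satisfy $0\le v_s\le1$ and $\sum_sv_s^2\le b^2\lambda^2/N$.

The variable $F$ is integrable because $\E\|X_1\|<\infty$. Put $F_s=\E[F\mid\xi_s,\dots,\xi_n]$ for $s\le n$, and $F_{n+1}=\E F$. Fix $\xi_{s+1},\dots,\xi_n$. By independence, $F_s-F_{s+1}=g(\xi_s)-\E g(\xi)$ for a $(Kw_s/N)$-Lipschitz function $g$. Let $\xi'$ be an independent copy of $\xi$. Then $Y=\lambda(g(\xi)-g(\xi'))$ is symmetric, and
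$$|Y|\le\frac{v_s}{c\sqrt M}\cdot\frac{\|\xi\|+\|\xi'\|}2.$$
Jensen's inequality, the convexity of $\cosh$ and \eqref{cosh} give
$$\E\,\mathrm{e}^{\lambda(g(\xi)-\E g(\xi))}\le\E\,\mathrm{e}^Y=\E\cosh Y\le\E\cosh\Big(\frac{v_s\|\xi\|}{c\sqrt M}\Big)\le\mathrm{e}^{dv_s^2/2}.$$
Integrating out $\xi_s,\xi_{s+1},\dots,\xi_n$ in turn, we get $\E\,\mathrm{e}^{\lambda(F_s-\E F)}\le\exp(db^2\lambda^2/(2N))$. As $s\to-\infty$, $F_s\to F$ almost surely by martingale convergence, and Fatou's lemma concludes.
\end{proof}

\subsection{Proofs of the results of Section~\ref{s3}}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\mu$ be the uniform probability measure on the convex body
$$\Theta=\{(B,C)\in\R^{M\times r}\times\R^{M\times r}:\ \|B\|\le1,\ \|C\|\le1\}\subset\R^{2Mr}.$$
By the singular value decomposition, $\theta=(B,C)\mapsto Q_\theta=\rho BC^T$ maps $\Theta$ onto $\Mr$. By Assumption~\ref{a3},
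$$|Z(Q)-Z(Q')|\le S\,\|Q-Q'\|,\qquad\text{where}\quad S=\frac1N\sum_{t=1}^{N}\|X_t\|+\E\|X_1\|.$$
Since $2\rho\le1+\rho$, we have $4\rho\,\E S=8\rho\,\E\|X_1\|\le2b\sqrt d$.

Let $0<\epsilon\le1$ and $0<\lambda\le N/b$. For a given sample, choose $\theta^*\in\Theta$ with $|Z(Q_{\theta^*})|=\Delta_r$. The set $(1-\epsilon)\theta^*+\epsilon\Theta$ is contained in $\Theta$ and has $\mu$-measure $\epsilon^{2Mr}$. On this set each factor is within $2\epsilon$ of its value at $\theta^*$, so $\|Q_\theta-Q_{\theta^*}\|\le4\rho\epsilon$. Therefore
$$\epsilon^{2Mr}\,\mathrm{e}^{\lambda(\Delta_r-4\rho\epsilon S)}\le\int_\Theta\mathrm{e}^{\lambda|Z(Q_\theta)|}\,\mu(\mathrm{d}\theta).$$
By Fubini's theorem and Lemma~\ref{lem} at $\pm\lambda$, the right-hand side has expectation at most $2\exp(db^2\lambda^2/(2N))$. Take logarithms, then expectations. Jensen's inequality yields
$$\E\Delta_r\le\frac{db^2\lambda}{2N}+\frac{2Mr\log(1/\epsilon)+\log2}\lambda+2\epsilon b\sqrt d.$$
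By Lemma~\ref{lem} for $F=\Delta_r$ and Markov's inequality, $\Delta_r\le\E\Delta_r+db^2\lambda/(2N)+\log(1/\eta)/\lambda$ with probability at least $1-\eta$. On this event, writing $x=\log(2/\eta)$,
\begin{equation}\label{main}
\Delta_r\le\frac{db^2\lambda}{N}+\frac{2Mr\log(1/\epsilon)+x}\lambda+2\epsilon b\sqrt d.
\end{equation}

It remains to choose $\epsilon$ and $\lambda$. Put $H=Mr\log n+x$, so that $H\ge2\log2>1$. If $H\le dN$, take $\epsilon=n^{-1/2}$ and $\lambda=b^{-1}\sqrt{NH/d}\le N/b$. The right-hand side of \eqref{main} is then $2b\sqrt{dH/N}+2b\sqrt{d/n}\le4b\sqrt{dH/N}$. If $H>dN$, take $\epsilon=1$ and $\lambda=N/b$. The right-hand side is then at most $3bd+bx/N$, and $d\le\sqrt{dH/N}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t2} and~\ref{t3}]
We first express Theorem~\ref{t1} in the original constants. Put $h_r=Mr\log(9rn)$ and $\kappa=\V/\delta_0^2=2\mathrm{e}d(2-\rho)/(1-\rho)\ge8d$. Since $b=(1+\rho)\delta_0\sqrt M$,
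$$\pen(r)=4b\sqrt{\frac{\kappa h_r}N},\qquad\tau_r=\frac b2\sqrt{\frac\kappa{Nh_r}},$$
and Assumption~\ref{a4} at rank $r$ says exactly that $b/N\le\tau_r/2$. For $x\ge0$, the concavity of the square root gives
$$4b\sqrt{\frac{d(Mr\log n+x)}N}\le4b\sqrt{\frac{\kappa(h_r+x/8)}N}\le\pen(r)+\frac{\tau_r}2\,x.$$
Thus for each $r\le M$, with probability at least $1-\eta$,
\begin{equation}\label{gap}
\Delta_r\le\pen(r)+\Big(\frac{\tau_r}2+\frac bN\Big)\log\frac2\eta.
\end{equation}

For $Q\in\Mr$ we have $R(\hat A_r)\le R_n(\hat A_r)+\Delta_r\le R_n(Q)+\Delta_r\le R(Q)+2\Delta_r$. Together with \eqref{gap} and $b/N\le\tau_r/2$, this proves Theorem~\ref{t2}.

For Theorem~\ref{t3}, we have $b/N\le\tau_1/2$ and $\tau_r\le\tau_1$. Apply \eqref{gap} at each rank with $\eta/M$ in place of $\eta$, and put $u=\tau_1\log(2M/\eta)$. With probability at least $1-\eta$, $\Delta_r\le\pen(r)+u$ for all $r\le M$. On this event, for all $r\le\bar r$ and $Q\in\Mr$,
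\[
R(\hat A)\le R_n(\hat A_{\hat r})+\pen(\hat r)+u\le R_n(Q)+\pen(r)+u\le R(Q)+2\pen(r)+2u.\qedhere
\]
\end{proof}

\end{document}
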